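# MOMENT MATCHING WITH SKEWED OR HEAVY-TAILED BELIEFS: SHARP LIMITS OF CONSISTENCY FOR CENSORED BINARY OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chen and Ryzhov proved that a normal mean can be learned from censored binary observations with bounded thresholds by repeatedly replacing the posterior with a normal distribution of the same mean and variance. We study how far this result extends to other location-scale families, with the belief parameters projected onto a bounded set. If the family has a finite fourth moment, the estimator is consistent if and only if the skewness is zero. With nonzero skewness it converges almost surely to a wrong value, for every prior and every bounded threshold policy. For symmetric families with a finite third absolute moment, consistency under all such policies is equivalent to an integral condition on the tails. For Student's $t$ with $\nu>2$ degrees of freedom and a constant threshold different from the true mean, the probability of converging to the truth is one if $\nu\ge4$ and zero if $\nu=3$. For every other $\nu>2$ it is less than one, but can be arbitrarily close to either zero or one, depending on the prior.

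## 1 INTRODUCTION

We study a sequential learning problem in which a decision-maker sees only whether each sample falls below a threshold. After each observation, the exact posterior is replaced by the member of a fixed family that has the same mean and variance. This method, called moment matching or assumed density filtering, is used in market-making (Das and Magdon-Ismail 2009) and skill rating (Herbrich, Minka, and Graepel 2006). The family is usually normal, but any location-scale family with finite variance could be used. Three natural alternatives are:

- Other symmetric families with light tails, such as the logistic, Laplace or uniform.
- Skewed families, such as the Gumbel or a skew-normal of fixed shape.
- Heavy-tailed families, such as Student's $t$, which are often chosen for robustness.

Chen and Ryzhov (2016, 2020) developed a consistency theory for such schemes by viewing the mean update as stochastic approximation (SA), with the variance as the stepsize. Proposition 1 of their 2016 paper proves consistency in our setting for normal beliefs with a projected mean. Opper (1998) had earlier argued that normal online approximations are asymptotically efficient when they converge. More recently, Lee et al. (2026) proved a Bernstein–von Mises theorem for a related normal one-pass update with a warm start. Hjort and Titterington (2026) discuss beta and Dirichlet approximations for mixture weights.

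Less is known about non-normal families of fixed shape. Ding, Vishwanathan, and Qi (2011) and Futami, Sato, and Sugiyama (2017) use Student approximations for binary data, but they match escort moments, which gives a different recursion. The closest observation that we know is due to Roth et al. (2017), who note that a single variance-matching step can produce an overly narrow Student density. Convergence to wrong beliefs is known for other departures from Bayes' rule, such as overreacting to data (Epstein, Noor, and Sandroni 2010) or retaining only the marginals of a multivariate belief (Loh and Phelan 2019).

One might expect the shape of the family to be immaterial, because for small variances every shape gives the same mean update to first order. We show that the shape decides consistency. For the projected scheme with bounded thresholds, any nonzero finite skewness causes almost sure convergence to a wrong value, while zero skewness and a finite fourth moment guarantee consistency. For symmetric shapes with a finite third absolute moment we give an exact criterion, and for Student's $t$ we find two critical values, $\nu=3$ and $\nu=4$. To our knowledge, these are the first necessary and sufficient conditions for consistency in terms of the approximating family.

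Section 2 derives an identity linking the mean and variance updates. Section 3 analyzes a general SA algorithm with this structure, and Section 4 applies the results to the families above. Section 5 concludes.

## 2 MOTIVATING EXAMPLE: CENSORED OBSERVATIONS WITH NON-NORMAL BELIEFS

Let $Y_1,Y_2,\ldots$ be i.i.d. $\mathcal N(\theta,1)$, where $\theta$ is fixed and unknown. Any other known variance reduces to this case by scaling. We observe
$$B_{n+1}=1_{\{Y_{n+1}<b_n\}}.$$
The threshold $b_n$ may depend on $B_1,\ldots,B_n$. Throughout the paper, $|b_n|$ is bounded by a deterministic constant.

Fix a random variable $Z$ with $\mathbf EZ=0$ and $\mathbf EZ^2=1$, which we call the *shape*. The belief at time $n$ is the law of $\mu_n+\sqrt{v_n}\,Z$. Write $\phi,\Phi$ for the standard normal density and distribution function. With $u=\mu-b$ and $X=\sqrt v\,Z$, define
$$p=\mathbf E\,\Phi(u+X),\qquad A=\mathbf E[X\Phi(u+X)],\qquad C=\mathbf E[(X^2-v)\Phi(u+X)],\qquad \rho=\frac CA. \tag{1}$$
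Here $A>0$ because $\Phi$ is strictly increasing.

Given $B=0$, the first two posterior moments of $X$ are $A/p$ and $v+C/p$. Given $B=1$, they are $-A/(1-p)$ and $v-C/(1-p)$. In both cases they equal $d$ and $v+\rho d$, where
$$d=(1-B)\frac Ap-B\frac A{1-p}. \tag{2}$$
Moment matching is therefore the recursion
$$\mu_{n+1}=\Pi_H(\mu_n+d_{n+1}),\qquad v_{n+1}=\min\{V,\;v_n+\rho_nd_{n+1}-d_{n+1}^2\}. \tag{3}$$
As in Chen and Ryzhov (2016), $\Pi_H$ projects onto $H=[-M,M]$, where $|\theta|<M$. We also cap the variance at $V$, and start from $\mu_0\in H$ and $0<v_0\le V$. Unless stated otherwise, $M$ and $V$ are finite. The *unprojected* scheme has $M=V=\infty$.

For normal $Z$, we have $\rho=-uv/(1+v)$ and the variance decreases at every step. The cap is then inactive, and (3) is the algorithm of Chen and Ryzhov.

The following heuristic explains the role of $\rho$. If we neglect $d^2$, the state moves back and forth along a solution of
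$$\frac{dv}{d\mu}=\rho.$$
In the normal case $\rho=O(v)$, so no solution with $v>0$ reaches $v=0$. If $\kappa=\mathbf EZ^3>0$, we will see that $\rho\approx\kappa\sqrt v$. The solution then reaches $v=0$ near $\mu_0-2\sqrt{v_0}/\kappa$, so the stepsize vanishes after the mean has traveled a finite distance. Osgood's (1898) uniqueness criterion separates these two behaviors of the differential equation. The probability of getting stuck also depends on the noise, which we analyze next.

## 3 A GENERAL STOCHASTIC APPROXIMATION ALGORITHM WITH COUPLED STEPSIZES

In this section, (3) is an abstract recursion adapted to a filtration $(\mathscr F_n)$, with $\rho_n$ measurable at time $n$. We write $\mathbf E_n,\mathbf P_n$ for conditioning on $\mathscr F_n$, and set $e_n=\mu_n-\theta$. The letters $c,K$ denote positive constants that may change between occurrences. All constants and all $O(\cdot)$ and $o(\cdot)$ bounds are deterministic, and uniform in $n$ and in the initial state.

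The first condition says that steps have size of order $v_n$ and can go either way.

**Assumption 1** Given $\mathscr F_n$, each sign of $d_{n+1}$ has probability at least $c$. Moreover, $cv_n\le|d_{n+1}|\le Kv_n$ and $v_{n+1}\ge cv_n$.

The second says that the drift points toward $\theta$, up to a small bias.

**Assumption 2** We have $\mathbf E_nd_{n+1}=-v_n(\gamma_ne_n+\beta_n)$, where $c\le\gamma_n\le K$ and $|\beta_n|\le Kv_n$.

The third says that the coupling is weak when the stepsize is small.

**Assumption 3** We have $|\rho_n|\le K$, and $\rho_n=o(1)$ as $v_n\to0$.

Define the disjoint events of success and trapping,
$$S=\{\mu_n\to\theta,\ v_n\to0\},\qquad T=\Big\{\sum_nv_n<\infty,\ \lim_n\mu_n>\theta\Big\}.$$
The limit in $T$ exists by Assumption 1. Let $Q(\varepsilon,\bar v)=\{|e|\le2\varepsilon,\ v\le\bar v\}$, where $\varepsilon,\bar v>0$. A condition holds *on* this set if it holds whenever $(e_n,v_n)$ belongs to it. The letter $\omega$ denotes a continuous nondecreasing function on $[0,\infty)$ that is positive on $(0,\infty)$.

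Assumptions 1–3 are in force in all four theorems. The first two give an Osgood criterion for the algorithm.

**Theorem 1** Suppose that $|\rho_n|\le\omega(v_n)$ for all $n$, where $\omega$ is concave, $\omega(v)=o(\sqrt v)$ as $v\to0$, and $\int_0^1dv/\omega(v)=\infty$. Then $\mathbf P(S)=1$.

**Theorem 2** Suppose that $\rho_n\ge\omega(v_n)$ on some $Q(\varepsilon,\bar v)$, where $\int_0^1dv/\omega(v)<\infty$. Then $\mathbf P(S)<1$ for every initial state. For fixed $e_0\in(0,\varepsilon]$, we have $\mathbf P(T)\to1$ as $v_0\to0$.

The next two show that failure is certain when $\rho$ has order $\sqrt v$, and that neither smaller nor larger powers have this property.

**Theorem 3** Suppose that $c\sqrt{v_n}\le\rho_n\le K\sqrt{v_n}$ on some $Q(\varepsilon,\bar v)$.

(a) For every initial state, $\mathbf P(S)=0$.

(b) There is $\delta>0$ such that $\mathbf P(T,\ \lim e_n\ge\delta\sqrt{v_0})\ge\delta$ whenever $v_0\le\delta$ and $|e_0|\le\sqrt{v_0}$.

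(c) If the hypothesis holds with $\varepsilon=2M$, then $\mathbf P(T)=1$ for every initial state.

**Theorem 4** Suppose that $cv_n^a\le\rho_n\le Kv_n^a$ on some $Q(\varepsilon,\bar v)$, where $0<a<1$ and $a\ne1/2$. Suppose also that
$$\mathbf E_nd_{n+1}^2=(\gamma_n+o(1))\,v_n^2\quad\text{as }(e_n,v_n)\to(0,0). \tag{4}$$
Then, for every $\delta>0$, we have $\mathbf P(S)\ge1-\delta$ on a nonempty open set of initial states.

**Remark 1** With $\varepsilon$ taken small, the proofs of Theorems 2, 3(a), 3(b) and 4 use the recursion only near $(\mu,v)=(\theta,0)$. These results therefore also hold for the unprojected scheme, provided that the assumptions hold near that point.

### 3.1 Preliminary Lemmas

Our proofs use Lyapunov functions, in the tradition of Lamperti (1960) and Robbins and Siegmund (1971). We need two standard facts.

- If $F_n,a_n\ge0$ are adapted and $\mathbf E_nF_{n+1}\le F_n-a_n$, then $F_n$ converges almost surely, $\mathbf E\sum a_n\le F_0$, and $\mathbf P(\sup F_n\ge x)\le F_0/x$.
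- By Lévy's zero-one law, for any event $E$ determined by the trajectory and any $\delta>0$, the event $E$ occurs almost surely on $\{\mathbf P_n(E)\ge\delta\text{ infinitely often}\}$.

In one-step calculations we omit time indices, use primes for updated values, and write $\mathbf E$ for $\mathbf E_n$. For small $v$ the cap is inactive, so $v'=v(1+w)$, where
$$w=\frac{\rho d-d^2}{v},\qquad |w|\le K(|\rho|+v),\qquad \mathbf Ew=-\rho(\gamma e+\beta)-\frac{\mathbf Ed^2}{v}. \tag{5}$$

For $m\in H$, let $f_m=(\mu-m)^2+2v$. Call a step *favorable for $m$* if $(\mu-m+\rho)d\le0$.

**Lemma 1** Each step is favorable with conditional probability at least $c$, and a favorable step decreases $f_m$ by at least $cv^2$. Hence, for every $\eta>0$, the process reaches $\{v\le\eta\}$ without any increase in $f_m$ with probability bounded below uniformly over starting states.

*Proof.* Neither the projection nor the cap increases $f_m$, so
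$$f_m'\le f_m+2(\mu-m+\rho)d-d^2. \tag{6}$$
Assumption 1 gives the first statement. Since $f_m$ is bounded, only a bounded number of consecutive favorable steps can be taken while $v>\eta$. ∎

The next lemma shows that a state with positive error and a sufficiently small stepsize is likely to be trapped.

**Lemma 2** Under the hypothesis of Theorem 2, let $h(v)=\int_0^vdx/\omega(x)$. There are $\eta,K>0$ such that, whenever $0<e_n\le\varepsilon$,
$$\mathbf P_n\Big(\sum_kv_k<\infty,\ \lim_ke_k\ge \frac{e_n}2\Big)\ge1-\frac{Kh(v_n)}{e_n}-\frac{h(v_n)}{h(\eta e_n^2)}.$$

*Proof.* Take $n=0$. We may assume $v_0<\eta e_0^2$. Let $\tau$ be the first time that $|e_k-e_0|\ge e_0/2$ or $v_k\ge\eta e_0^2$. If $\eta$ is small, then before $\tau$ the state lies in $Q(\varepsilon,\bar v)$ and $\mathbf Ed\le-ce_0v$. Since $h$ is concave and increasing,
$$\mathbf Eh(v')-h(v)\le\frac{\rho}{\omega(v)}\,\mathbf Ed\le-|\mathbf Ed|.$$
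Thus $\mathbf P(\tau<\infty,\ v_\tau\ge\eta e_0^2)\le h(v_0)/h(\eta e_0^2)$. We also obtain, in turn,
$$\mathbf E\sum_{k<\tau}|\mathbf E_kd_{k+1}|\le h(v_0),\qquad \mathbf E\sum_{k<\tau}v_k\le\frac{Kh(v_0)}{e_0},\qquad \mathbf E\sum_{k<\tau}d_{k+1}^2\le Ke_0h(v_0).$$

Apply Markov's inequality to the drift and Doob's inequality to the martingale part. Except with probability $Kh(v_0)/e_0$, every partial sum of the steps up to $\tau$ is smaller than $e_0/4$ in absolute value. In that case the upper projection subtracts at most the running maximum of these sums, and the lower projection is never reached. Hence $|e_k-e_0|<e_0/2$ for all $k\le\tau$.

Outside the two exceptional events we therefore have $\tau=\infty$, and the conclusion follows. ∎

When the error is negative, the coupling pushes the stepsize upward.

**Lemma 3** Suppose that $\rho_n\ge c\sqrt{v_n}$ on $Q(\varepsilon,\bar v)$. There are $L_0,v_*>0$ such that the following event has probability zero: for all large $n$, $(e_n,v_n)\in Q(\varepsilon,v_*)$ and $e_n\le-L_0\rho_n$.

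*Proof.* For small $v_*$, such states have $|w|\le K\rho\le1/2$. By (5), for large $L_0$,
$$\mathbf E\log(1+w)\ge\mathbf Ew-\mathbf Ew^2\ge c\rho|e|-K\rho^2\ge cv.$$
Start at any fixed time and stop on leaving this set of states. Then $-\log v$ is a supermartingale that is bounded below and has drift at most $-cv$. If the process is never stopped, then almost surely $\log v_n$ has a finite limit and $\sum v_n<\infty$. These two properties are incompatible. ∎

### 3.2 Proofs Of The Theorems

*Proof of Theorem 1.* Concavity gives $\omega(v)\ge cv$ on $(0,V]$, and $\omega(tv)\ge t\omega(v)$ for $0\le t\le1$. Thus $|v'-v|\le Kv\omega(v)$, while $\omega\ge c\,\omega(v)$ between $v$ and $v'$. With $\Omega(v)=\int_v^Vdx/\omega(x)$, it follows that
$$|\Omega(v')-\Omega(v)|\le Kv. \tag{7}$$
Since $\Omega(0+)=\infty$, this forces $\sum v_n=\infty$.

Let $f=f_\theta=e^2+2v$. By (6),
$$\mathbf Ef'-f\le-2v(e+\rho)(\gamma e+\beta)-cv^2\le-v\left[\gamma e^2+cv-K(\beta^2+\rho^2)\right].$$
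Because $\beta^2+\rho^2=o(v)$, there is $\eta\in(0,V)$ such that
$$\mathbf Ef'-f\le-cvf\qquad\text{whenever }v\le\eta. \tag{8}$$

If $f\le\eta/2$ at time $n$, then $f$ stays below $\eta$ forever with conditional probability at least $1/2$. On that event $f$ converges and $\sum vf<\infty$, so $f\to0$. Hence $\mathbf P_n(S)\ge1/2$.

Next suppose that $v_n\le v_1$. Let $\tau$ be the first $k\ge n$ at which $f\le\eta/2$ or $\sum_{j=n}^{k-1}v_j\ge t$. This time is finite. Given $t$, (7) lets us choose $v_1$ so small that $v\le\eta$ before $\tau$. Then (8) gives $\mathbf E_n\sum_{j=n}^{\tau-1}v_j\le K/\eta$, with $K$ independent of $t$. Taking $t=2K/\eta$, we find that $f\le\eta/2$ at time $\tau$ with probability at least $1/2$. Thus $\mathbf P_n(S)\ge1/4$ whenever $v_n\le v_1$.

By Lemma 1, $\mathbf P_n(S)$ is bounded below in every state. Lévy's law completes the proof. ∎

*Proof of Theorem 2.* The second statement follows from Lemma 2. For the first, we show that $\mathbf P(S)>0$ implies $\mathbf P(T)>0$.

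Decrease $\varepsilon$ so that $[\theta-2\varepsilon,\theta+2\varepsilon]\subset H$ and $K\varepsilon\le8$, with $K$ from Assumption 1. Choose $\delta\le\varepsilon/4$ so small that $v_1=\delta\varepsilon/8\le\bar v$, and $\rho\le\varepsilon/48$ whenever $v\le v_1$. If $\mathbf P(S)>0$, then for some $n$ the event $\{|e_n|\le\delta,\ v_n\le v_1/2\}$ has positive probability.

From such a state, consider a run of positive steps that ends as soon as $e\ge\delta$. While $v\le v_1$, each step is at most $\delta$. The run thus covers a distance of at most $3\delta$ and increases $v$ by at most $3\delta\varepsilon/48=v_1/2$. By induction, $v\le v_1$ throughout.

Along the run, $v'\ge v-Kv^2$ and $v'\ge cv$, so $1/v'\le1/v+K$. By divergence of the harmonic series, the length of the run is bounded in terms of $v_n$. The run therefore has positive probability.

At its end, $e\in[\delta,2\delta]$. For $m=\theta+\varepsilon/2$, this gives
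$$f_m\le(\varepsilon/2-\delta)^2+\delta\varepsilon/4\le(\varepsilon-\delta)^2/4.$$
By Lemma 1, with positive probability $v$ now becomes as small as we wish while $e$ remains in $[\delta/2,\varepsilon]$. Lemma 2 then gives $\mathbf P(T)>0$. ∎

*Proof of Theorem 3.* Let $z=e/\sqrt v$. With $\omega(v)=c\sqrt v$, the bound in Lemma 2 has the form $1-K/z_n$. Fix $L>1$ so large that this is at least $1/2$ for $z_n\ge L$, and so that $z\le-L$ implies $e\le-L_0\rho$ on $Q(\varepsilon,\bar v)$.

We claim that, for some $v_1>0$, $\mathbf P_n(T)$ is bounded below on
$$G=\{v\le v_1,\ -L\sqrt v\le e\le\varepsilon\}.$$
It suffices to take $n=0$ and $-L\le z_0<L$. Let $\tau$ be the first time that $z\notin(-L-1,L)$ or $v\ge v_2$. Here $v_2$ is a small constant, and $v_1<v_2$ will be chosen last. Before $\tau$ the state lies in $Q(\varepsilon,\bar v)$, and the projection and cap are inactive.

Set
$$x=\frac d{\sqrt v},\qquad r=\frac{\rho}{2\sqrt v},\qquad y=1-rz.$$
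Then $c\le r\le K$, $|x|\le K\sqrt v$, $\mathbf Ex^2\ge cv$, and $|\mathbf Ex|\le K\,\mathbf Ex^2$. Taylor expansion gives
$$z'=\frac{z+x}{\sqrt{1+2rx-x^2}}=z+yx+\left[\frac{z(1+r^2)}2-ry\right]x^2+O(|x|^3).$$
Consequently, for $\ell\ge1$,
$$\mathbf E\exp(\ell(z'-z))-1\ge\left[\frac{\ell^2y^2}2-K_1\ell|y|+\frac{\ell z(1+r^2)}2-K_\ell\sqrt v\right]\mathbf Ex^2, \tag{9}$$
where $K_1$ does not depend on $\ell$.

If $|y|\le1/2$, then $z(1+r^2)/2\ge rz\ge1/2$, and the first two terms in the bracket sum to at least $-K_1^2/2$. If $|y|>1/2$, the first term is at least $\ell^2/8$ and the next two are $O(\ell)$. We can thus choose $\ell$ large, and then $v_2$ small, so that the bracket is at least $1$ and $|z'-z|\le1$.

The process $\exp(\ell z)$, stopped at $\tau$, is now a bounded submartingale with drift at least $cv$. Hence $\mathbf E\sum_{k<\tau}v_k\le K$. By (5), the increments of $\log v$ before $\tau$ have conditional mean and second moment $O(v)$. Doob's inequality gives
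$$\mathbf E\sup_{k\le\tau}|\log(v_k/v_0)|\le K. \tag{10}$$
Together these bounds imply $\tau<\infty$ almost surely. By optional stopping,
$$\exp(-\ell L)\le\exp(-\ell(L+1))+\exp(\ell(L+1))\,\mathbf P(z_\tau>-L-1),$$
so $\mathbf P(z_\tau>-L-1)\ge2\delta_1$ for a constant $\delta_1>0$.

By (10), there is a constant $K_2$ such that $v_0/K_2\le v_\tau\le K_2v_0$ except with probability $\delta_1$. Choose $v_1<v_2/K_2$. Then, with probability at least $\delta_1$, we have $z_\tau\ge L$ and
$$L\sqrt{v_0/K_2}\le e_\tau\le(L+1)\sqrt{v_2}\le\varepsilon.$$
Lemma 2, applied at time $\tau$, proves the claim and part (b).

By Lévy's law, almost surely outside $T$ the set $G$ is visited only finitely often. On $S$, this means that $z_n<-L$ for all large $n$. Lemma 3 excludes that event, which proves (a).

For (c), we have $G=\{v\le v_1,\ z\ge-L\}$. Decrease $v_1$ so that $v_1\le v_*$ and $|d|<\rho<M-\theta$ whenever $v\le v_1$. Start from a state with $v>v_1$, and consider steps favorable for $m=M$ until $G$ is reached.

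At a state outside $G$ with $v\le v_1$, we have $e<0$ and thus $\mu-M+\rho<0$. The favorable step is positive and does not decrease $v$. Therefore $v\ge cv_1$ throughout the run, and by Lemma 1 the run reaches $G$ in a bounded number of steps.

Thus $\mathbf P_n(T)$ is also bounded below on $\{v_n>v_1\}$. Almost surely outside $T$, we eventually have $v_n\le v_1$ and $z_n<-L$. Lemma 3 again excludes this. ∎

*Proof of Theorem 4.* **Case $a>1/2$.** Choose $0<\eta<2a-1$ and define
$$F=\frac2\eta\,v^\eta+e^2v^{\eta-1}.$$
On $\{F\le\varepsilon_1\}$, with $\varepsilon_1$ small, $v$ is small and $|e|\le v^{(1-\eta)/2}$. In particular, $|e|v^a=o(v)$. By (4) and (5),
$$|w|\le Kv^a,\qquad \mathbf Ew=-\gamma v+o(v),\qquad \mathbf Ew^2=o(v).$$
It follows that $\mathbf E(1+w)^\eta=1-\eta\gamma v+o(v)$ and
$$\mathbf E\left[(e+d)^2(1+w)^{\eta-1}\right]=e^2-(1+\eta)\gamma ve^2+\gamma v^2+o(ve^2+v^2).$$
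Therefore
$$\mathbf EF'-F=-(1+o(1))\,\gamma v^\eta\left[v+(1+\eta)e^2\right]\le-cv^{1+\eta}.$$
If $F_0<\delta\varepsilon_1$, the process stays in $\{F\le\varepsilon_1\}$ with probability at least $1-\delta$. On that event $\sum v_n^{1+\eta}<\infty$ and $e_n^2\le v_n^{1-\eta}$, so $S$ occurs.

**Case $a<1/2$.** Here the iterates approach $\theta$ from below. Write $g=-e$. Choose $q\in(1/(1-a),2)$, and then $s\in(1-a,1)$ so close to $1$ that
$$t=2-qs-\frac{1-s}a>0.$$
Since $qs>1$, we have $t<1$. Let $D=\{0<g\le\varepsilon_1,\ v\le g^q\}$ and $U=(v/g^q)^s$. On $D$, as $\varepsilon_1\to0$,
$$\frac{|d|}g\le Kv^ag^{q(1-a)-1}=o(\rho),\qquad v=o(\rho^2),$$
$$cvg\le\mathbf Ed\le Kvg,\qquad c\rho\le|w|\le K\rho,\qquad \mathbf Ew\le K\rho g.$$
In particular, $g'>0$. Expanding $U'/U=(1+w)^s(1-d/g)^{-qs}$ and using $s<1$, we obtain
$$\mathbf EU'-U\le U\,(K\rho g-c\rho^2).$$
The right side is nonpositive unless $v\le Kg^{1/a}$. In that case it is at most
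$$Kv^{s+a}g^{1-qs}\le Kvg^t.$$
By concavity, $\mathbf E(g')^t-g^t\le-cvg^t$. For a large constant $L$, the function $F=U+Lg^t$ therefore satisfies $\mathbf EF'-F\le-vg^t$ on $D$.

Leaving $D$ requires $F\ge\min(1,L\varepsilon_1^t)$, whereas $F$ is arbitrarily small on suitable open subsets of $D$. From such a subset, the process remains in $D$ with probability at least $1-\delta$.

On that event $\sum v_ng_n^t<\infty$, and $g_n$ converges because it is a positive supermartingale up to the exit time. A positive limit would force $v_n\to0$ and $\rho_n\to0$, contradicting Lemma 3. Hence $g_n\to0$ and $v_n\le g_n^q\to0$. ∎

## 4 APPLICATIONS TO LOCATION-SCALE FAMILIES

We return to the scheme (1)–(3). Section 4.1 verifies the assumptions. Sections 4.2–4.4 treat skewness, symmetric tails and Student's $t$.

The scheme is invariant under changing the signs of $\theta,\mu_n,b_n,Y_n$ and $Z$ together, which we call *reflection*. We call the thresholds *one-sided* if, for some constant $\eta>0$, either $b_n\ge\theta+\eta$ for all $n$ or $b_n\le\theta-\eta$ for all $n$. Every constant threshold $b\ne\theta$ is one-sided.

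### 4.1 Verifying The Assumptions

**Lemma 4** For every shape $Z$, Assumptions 1–3 and (4) hold on every bounded set of states. With or without projection, $\mu_n\to\theta$ implies $v_n\to0$.

*Proof.* On a bounded set of states, $u$ is bounded. Choose $z_*$ such that the law of $Z$ given $E=\{|Z|\le z_*\}$ is nondegenerate. On $E$ we have $c\le\Phi(u+X)\le1-c$. Thus $c\le p\le1-c$, and the posterior variance is at least
$$c\min_m\mathbf E[(X-m)^21_E]\ge cv.$$
In the formula
$$A=\mathbf E\left[X\left(\Phi(u+X)-\Phi(u)\right)\right], \tag{11}$$
the integrand lies between $0$ and $X^2$, and is at least $cX^2$ on $E$. Hence $cv\le A\le v$. The true probability of $B=0$ is $\pi=\Phi(\theta-b)\in[c,1-c]$. This proves Assumption 1.

By (2),
$$\mathbf Ed=\frac{A(\pi-p)}{p(1-p)},\qquad \mathbf Ed^2=A^2\left(\frac\pi{p^2}+\frac{1-\pi}{(1-p)^2}\right).$$
Write
$$\Phi(u+x)=\Phi(u)+\phi(u)x+R(u,x),\qquad |R(u,x)|\le\min(|x|,x^2). \tag{12}$$
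Then $p=\Phi(u)+O(v)$. Also $\pi-\Phi(u)=-\phi(\zeta)e$ for some $\zeta$ between $u$ and $\theta-b$. Assumption 2 follows with $\gamma=A\phi(\zeta)/(vp(1-p))$.

By (12) and dominated convergence, uniformly for bounded $u$ as $v\to0$,
$$\frac Av=\phi(u)+o(1),\qquad \frac Cv=\mathbf E\left[(Z^2-1)\left(\Phi(u+X)-\Phi(u)\right)\right]=o(1). \tag{13}$$
Together with $|C|\le2v$, this gives Assumption 3. As $(e,v)\to(0,0)$, both $\gamma$ and $\mathbf Ed^2/v^2$ equal $\phi(u)^2/[\Phi(u)(1-\Phi(u))]+o(1)$, which gives (4).

Finally, if $\mu_n\to\theta$, the mean projection is eventually inactive and $d_n\to0$. The integrand in (11) is nondecreasing in $v$, so $|d|\ge A\ge c\min(v,1)$ for bounded $u$. Thus $v_n\to0$. ∎

### 4.2 Learning With Skewed Beliefs

**Proposition 1** Suppose that $\mathbf E|Z|^3<\infty$ and $\kappa=\mathbf EZ^3\ne0$. For every $\theta\in(-M,M)$, every prior $(\mu_0,v_0)$ and every bounded threshold policy, almost surely $\sum v_n<\infty$ and $\mu_n$ converges to a limit $\mu_\infty$ satisfying
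$$\kappa\,(\mu_\infty-\theta)>0.$$
If $v_0$ is sufficiently small and $|\mu_0-\theta|\le\sqrt{v_0}$, then $\lim_n\mathbf E(\mu_n-\theta)^2\ge cv_0$, where $c>0$ does not depend on $(\mu_0,v_0)$. For the unprojected scheme, $\mathbf P(\mu_n\to\theta)=0$ for every $\theta$, prior and bounded threshold policy.

*Proof.* By (12) and (13),
$$\left|\frac Cv-\kappa\phi(u)\sqrt v\right|\le\sqrt v\;\mathbf E\left[(Z^2+1)|Z|\min(1,\sqrt v|Z|)\right]=o(\sqrt v). \tag{14}$$
Hence $\rho=(\kappa+o(1))\sqrt v$, uniformly for bounded $u$. By reflection we may assume $\kappa>0$. Now apply Theorem 3, bounded convergence, Remark 1 and Lemma 4. ∎

Thus, for a narrow and well-centered prior, infinitely many observations leave a mean squared error of at least a constant fraction of the prior variance. The result covers smooth log-concave shapes with full support, including the Gumbel and skew-normal shapes arbitrarily close to the normal.

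**Proposition 2** Suppose that $\mathbf EZ^4<\infty$, and fix any $\theta\in(-M,M)$, prior and bounded threshold policy. Then $\mu_n\to\theta$ almost surely if and only if $\mathbf EZ^3=0$.

*Proof.* Necessity follows from Proposition 1. If $\kappa=0$, the bound in (14) is at most $v\,\mathbf E[(Z^2+1)Z^2]$. Thus $|\rho|\le Kv$, and Theorem 1 applies with $\omega(v)=Kv$. ∎

Normal $Z$ recovers Proposition 1 of Chen and Ryzhov (2016). In particular, the data on which a skewed scheme fails do identify $\theta$, since the normal scheme is consistent when run on those same data.

### 4.3 Learning With Symmetric Beliefs

For symmetric $Z$, define
$$\omega_Z(v)=\mathbf E\left[Z^2\min(1,vZ^2)\right].$$
This function is continuous, concave and nondecreasing. The criterion for consistency is
$$\int_0^1\frac{dv}{\omega_Z(v)}=\infty. \tag{15}$$

**Proposition 3** Let $Z$ be symmetric.

(a) If $\mathbf E|Z|^3<\infty$ and (15) holds, then $\mu_n\to\theta$ almost surely for every $\theta\in(-M,M)$, prior and bounded threshold policy.

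(b) If (15) fails, then $\mathbf P(\mu_n\to\theta)<1$ for every prior and all bounded one-sided thresholds, with or without projection.

*Proof.* By symmetry and (13), $C/v=\mathbf E[(Z^2-1)\Delta(u,X)]$, where
$$\Delta(u,x)=\frac{\Phi(u+x)+\Phi(u-x)}2-\Phi(u)=\phi(u)\int_0^{|x|}\exp(-y^2/2)\sinh(-uy)\,dy.$$
Since $|\Delta(u,x)|\le\min(1,x^2)$, on bounded sets of states we have
$$|\rho|\le K(\omega_Z(v)+v)\le K\omega_Z(v). \tag{16}$$
If $\mathbf E|Z|^3<\infty$, then
$$\omega_Z(v)\le\sqrt v\;\mathbf E\left[|Z|^3\min(1,\sqrt v|Z|)\right]=o(\sqrt v).$$
Theorem 1 now gives (a).

For (b), assume by reflection that $b_n\ge\theta+\eta$. When $\mu$ is near $\theta$, $u$ lies in a compact subset of $(-\infty,0)$. The integral formula then gives $\Delta(u,x)\ge c\min(1,x^2)$, so $C/v\ge c\,\omega_Z(v)-v$.

Failure of (15) forces $\mathbf EZ^4=\infty$, and hence $\omega_Z(v)/v\to\infty$ by monotone convergence. Therefore
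$$\rho\ge c\,\omega_Z(v) \tag{17}$$
on some $Q(\varepsilon,\bar v)$. Apply Theorem 2, Remark 1 and Lemma 4. ∎

**Remark 2** If $Z$ is symmetric and has a density, the positive results need only the projection of the mean. Indeed, as $v\to\infty$, the posterior variance divided by $v$ tends to $1-(\mathbf E|Z|)^2<1$, uniformly for bounded $u$. Also $v'\le v/\min(p,1-p)\le Kv$. Thus $v_n$ has a deterministic bound, and a large enough cap is never reached.

### 4.4 Learning With Student Beliefs

**Proposition 4** Let $Z$ have Student's $t$ distribution with $\nu>2$ degrees of freedom, scaled to unit variance.

(a) If $\nu\ge4$, the projected scheme satisfies $\mathbf P(\mu_n\to\theta)=1$ for every prior and bounded threshold policy.

For bounded one-sided thresholds, with or without projection:

(b) If $\nu=3$, then $\mathbf P(\mu_n\to\theta)=0$ for every prior.

(c) If $\nu\in(2,3)\cup(3,4)$, then $\mathbf P(\mu_n\to\theta)<1$ for every prior. Over priors $(\mu_0,v_0)$, this probability has infimum $0$ and supremum $1$.

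*Proof.* The density of $Z$ has order $|z|^{-\nu-1}$ at infinity. Splitting the expectation at $|Z|=v^{-1/2}$ shows that, as $v\to0$,
$$\omega_Z(v)\asymp\begin{cases}v,&\nu>4,\\ v\log(1/v),&\nu=4,\\ v^{(\nu-2)/2},&2<\nu<4.\end{cases}$$
For $\nu\ge4$, (15) holds and $\mathbf E|Z|^3<\infty$, so Proposition 3 gives (a).

For $\nu<4$, (16) and (17) give $\rho\asymp v^a$ on some $Q(\varepsilon,\bar v)$, after reflection if necessary, with $a=(\nu-2)/2$. Since $a=1/2$ exactly when $\nu=3$, Theorem 3 gives (b), and Theorems 2 and 4 give (c). Remark 1 and Lemma 4 cover the unprojected scheme. ∎

## 5 CONCLUSION

For censored binary observations with bounded thresholds, the consistency theorem of Chen and Ryzhov extends to every shape with zero skewness and a finite fourth moment. Among symmetric shapes with a finite third absolute moment, it extends exactly to those satisfying (15). In our counterexamples the mean update has the correct drift up to a small bias. What fails is the SA requirement that the stepsizes have an infinite sum, because the variance responds to the same observations as the mean.

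Our results concern families of fixed shape. They do not apply to the beta family, for example, whose skewness vanishes as it concentrates at an interior point. We have not classified asymmetric shapes that have an infinite fourth moment and zero or undefined skewness, or symmetric shapes that satisfy (15) with $\mathbf E|Z|^3=\infty$. Removing the projection from the positive results is also left open.

## REFERENCES

Chen, Y., and I. O. Ryzhov. 2016. "Approximate Bayesian inference as a form of stochastic approximation: a new consistency theory with applications". In *Proceedings of the 2016 Winter Simulation Conference*.

Chen, Y., and I. O. Ryzhov. 2020. "Technical note: Consistency analysis of sequential learning under approximate Bayesian inference". *Operations Research* 68 (1): 295–307.

Das, S., and M. Magdon-Ismail. 2009. "Adapting to a market shock: optimal sequential market-making". In *Advances in Neural Information Processing Systems*, Volume 21, 361–368.

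Ding, N., S. V. N. Vishwanathan, and Y. Qi. 2011. "t-divergence based approximate inference". In *Advances in Neural Information Processing Systems*, Volume 24.

Epstein, L. G., J. Noor, and A. Sandroni. 2010. "Non-Bayesian learning". *The B.E. Journal of Theoretical Economics* 10 (1): Article 3.

Futami, F., I. Sato, and M. Sugiyama. 2017. "Expectation propagation for t-exponential family using q-algebra". arXiv:1705.09046.

Herbrich, R., T. Minka, and T. Graepel. 2006. "TrueSkill: a Bayesian skill rating system". In *Advances in Neural Information Processing Systems*, Volume 19, 569–576.

Hjort, N. L., and M. Titterington. 2026. "On expectation propagation and the probabilistic editor in some simple mixture problems". arXiv:2602.19709.

Lamperti, J. 1960. "Criteria for the recurrence or transience of stochastic process. I". *Journal of Mathematical Analysis and Applications* 1: 314–330.

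Lee, J., J. Choi, D. Kim, and M. Chae. 2026. "Bayesian online learning in the one-pass regime: frequentist validity and uncertainty quantification". arXiv:2604.27442.

Loh, I., and G. Phelan. 2019. "Dimensionality and disagreement: asymptotic belief divergence in response to common information". Working paper, Williams College.

Opper, M. 1998. "A Bayesian approach to on-line learning". In *On-line Learning in Neural Networks*, edited by D. Saad. Cambridge University Press.

Osgood, W. F. 1898. "Beweis der Existenz einer Lösung der Differentialgleichung dy/dx = f(x,y) ohne Hinzunahme der Cauchy-Lipschitz'schen Bedingung". *Monatshefte für Mathematik und Physik* 9: 331–345.

Robbins, H., and D. Siegmund. 1971. "A convergence theorem for non negative almost supermartingales and some applications". In *Optimizing Methods in Statistics*, edited by J. S. Rustagi, 233–257. Academic Press.

Roth, M., T. Ardeshiri, E. Özkan, and F. Gustafsson. 2017. "Robust Bayesian filtering and smoothing using Student's t distribution". arXiv:1703.02428.
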